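\documentclass[12pt]{article}
\usepackage[a4paper, total={6.2in, 8.2in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A short proof of asymptotic normality for functional principal component scores under detection limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A detection limit hides the small values of a curve and so affects the estimation of its functional principal component scores. Liu and Houwing-Duistermaat (2025) introduced a closed-form score estimator for such data and stated a normal limit for it. Their proof holds the missingness indicators fixed and calculates means, variances and covariances entry by entry.

We replace these calculations by one identity, which gives the exact distribution of the estimator. In the same setting, the normal limit follows with no further condition when the estimator is centred at its mean. The original statement is centred at the limit of that mean. The identity shows that it holds if and only if the mean converges faster than $N^{-1/2}$, where $N$ is the number of measurements. This is the case for functions of bounded variation on a regular grid.

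Examples show that the original statement can fail without this rate, and also when the indicators are determined by the noisy measurements. For the latter case we derive the correct limit.
\end{abstract}

\section{Introduction}
Functional principal component analysis (FPCA) summarises each curve in a sample by a few scores. See Ramsay and Silverman (2005) for densely observed curves and Yao et al.\ (2005) for sparsely observed ones. In biomarker studies, a measurement below a detection limit (DL) is recorded only as being below that limit. For such data, Liu and Houwing-Duistermaat (2022, 2023) obtained fast estimators of the mean and covariance functions by approximating the likelihood. Murphy et al.\ (2026) worked with the local likelihood itself and predicted the scores by conditional expectation.

Liu and Houwing-Duistermaat (2025), referred to below as LH, carried the approximation over to the scores. Their main result, Theorem 2 of LH, is a normal limit for the estimated scores of a subject as the number of measurements on that subject grows. The only proof we know of is theirs. It treats the time points and missingness indicators as constants, expands the estimator into multiple sums, and makes three separate calculations, for the mean, the variances and the covariances. The passage from these moments to a limiting distribution is left implicit.

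In this paper we obtain the distribution directly. The estimator is a constant vector plus a linear combination of the Gaussian errors, so it is exactly normal and its parameters can be read off. This is the textbook argument for least squares in the normal linear model (Seber and Lee 2003, Chapter 3), and we claim only its application to this estimator and the consequences. No result of LH is used.

The statement itself needs care. Theorem 2 of LH names only the Gaussian assumption, and in that generality it is false. In the setting of its proof, our Theorem \ref{thm:main} establishes it in every case in which it is true, and identifies those cases. If instead the indicators record whether the noisy measurements fall below the DL, a selection bias of the kind studied by Heckman (1979) and Greene (1981) appears. Theorem \ref{thm:dl} treats that case by the argument of White (1980) for misspecified least squares.

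Section 2 defines the estimator and gives the results. The new proof is the proof of Theorem \ref{thm:main}, and it depends on nothing that follows it. Section 3 contains the counterexamples and Section 4 a discussion.

\section{Methodology}
\subsection{Model and score estimator}
The result concerns one subject at a time, so we omit the subject index. Let $X(t)=\sum_l\xi_l\psi_l(t)$, $t\in[0,1]$, be the curve of that subject, where the $\psi_l$ are orthonormal. As in Section 2.4 of LH, the mean function is zero, the $\psi_l$ and the error variance $\sigma^2>0$ are known, and we condition on the scores, so that $X$ is a fixed function. The measurements are
\[
Y_j=X(t_j)+\epsilon_j,\qquad \epsilon_j\ \text{iid}\ \mathcal N(0,\sigma^2),\qquad j=1,\dots,N.
\]
The indicator $\delta_j$ equals $1$ if $Y_j$ is reported as below the DL $c$, and $0$ if its value is recorded. The times and indicators may change with $N$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

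Put $\psi=(\psi_1,\dots,\psi_L)^\top$, $w_j=1-0.498\delta_j$ and $\kappa=0.502c-0.8194\sigma$. The numerical constants come from a quadratic approximation of $\log\Phi$. Let
\[
T=\sum_{j=1}^Nw_j\psi(t_j)\psi(t_j)^\top,\qquad Q=T^{-1},\qquad S=\kappa\sum_{j=1}^N\delta_j\psi(t_j),
\]
where $T$ is taken to be invertible, as in LH. Their estimator of the first $L$ scores, equation (8) of LH, is
\begin{equation}\label{eq:est}
\hat\xi=\sum_{j=1}^Ng_jY_j+QS,\qquad\text{with}\quad g_j=(1-\delta_j)Q\psi(t_j).
\end{equation}

\subsection{Distribution of the estimated scores}
Define
\begin{equation}\label{eq:AV}
A_N=\sum_{j=1}^Ng_jX(t_j)+QS,\qquad V_N=N\sigma^2\sum_{j=1}^Ng_jg_j^\top.
\end{equation}
These are, in vector notation, the expressions under the limit signs in equation (9) and Theorem 2 of LH. There $X=\sum_{l\le L}\xi_l\psi_l$, a restriction that we do not need. Their theorem presupposes the limits $A=\lim A_N$ and $V=\lim V_N$, and asserts that
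\begin{equation}\label{eq:LH}
\zeta_N:=\sqrt N(\hat\xi-A)\dto\mathcal N(0,V).
\end{equation}

\begin{theorem}\label{thm:main}
Let the $t_j$ and $\delta_j$ be nonrandom, with $A_N\to A$ and $V_N\to V$, and put $b_N=\sqrt N(A_N-A)$. Then
\begin{itemize}
\item[(a)] $\zeta_N\sim\mathcal N(b_N,V_N)$ for every $N$;
\item[(b)] $\sqrt N(\hat\xi-A_N)\dto\mathcal N(0,V)$;
\item[(c)] the limit \eqref{eq:LH} holds if and only if $b_N\to0$.
\end{itemize}
The matrices $V_N$ and $V$ may be singular.
\end{theorem}

\begin{proof}
Subtracting $A_N$ from \eqref{eq:est} gives
\begin{equation}\label{eq:key}
\zeta_N-b_N=\sqrt N(\hat\xi-A_N)=\sqrt N\sum_{j=1}^Ng_j\epsilon_j\sim\mathcal N(0,V_N),
\end{equation}
because the $g_j$ are constant vectors and the $\epsilon_j$ are independent $\mathcal N(0,\sigma^2)$ variables. This is (a). Normal laws converge to a given normal law exactly when their means and covariance matrices converge to its own, which gives (b) and (c).
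\end{proof}

Remark 1 of LH regards the indicators as the values of a deterministic function $\delta(t)$ and replaces averages by integrals. The next result verifies all the conditions of Theorem \ref{thm:main} for such indicators on a regular grid. For a measurable function $\delta:[0,1]\to[0,1]$, write
\begin{equation}\label{eq:limits}
\begin{gathered}
M=\int_0^1(1-0.498\delta)\psi\psi^\top dt,\qquad
A=M^{-1}\int_0^1\{(1-\delta)X+\kappa\delta\}\psi\,dt,\\
V=\sigma^2M^{-1}\left(\int_0^1(1-\delta)\psi\psi^\top dt\right)M^{-1}.
\end{gathered}
\end{equation}
The inverse exists, since orthonormality gives $u^\top Mu\ge0.502\|u\|^2$.

\begin{corollary}\label{cor:grid}
Let $t_j\in[(j-1)/N,j/N]$ be nonrandom and let $\delta_j=\delta(t_j)$ with $\delta:[0,1]\to\{0,1\}$. If $\delta,X,\psi_1,\dots,\psi_L$ have bounded variation, then \eqref{eq:LH} holds, and $A$ and $V$ are given by \eqref{eq:limits}.
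\end{corollary}

\begin{proof}
Each integrand $f$ in \eqref{eq:limits} has bounded variation, entry by entry. Comparing sum and integral on each grid cell shows that $N^{-1}\sum_jf(t_j)$ differs from $\int f$ by at most $N^{-1}$ times the total variation of $f$. Hence $T/N=M+O(N^{-1})$ and $NQ=M^{-1}+O(N^{-1})$. Then \eqref{eq:AV} gives $V_N=V+O(N^{-1})$ and $A_N=A+O(N^{-1})$, so $b_N\to0$.
\end{proof}

\begin{remark}
If all $\delta_j=0$ and $X=\sum_{l\le L}\xi_l\psi_l$, then $A_N=(\xi_1,\dots,\xi_L)^\top$, so $b_N=0$ for any time points, and $V=\sigma^2I_L$ whenever $T/N\to I_L$. If all $\delta_j=1$, then all $g_j=0$, so $\hat\xi=QS$ and $V=0$. These are the two special cases in Remarks 2 and 3 of LH.
\end{remark}

\begin{remark}\label{rem:random}
The times and indicators may be random, provided that they are jointly independent of the errors. Suppose that $A_N$ and $V_N$ converge in probability to nonrandom limits $A$ and $V$. Then \eqref{eq:key} holds conditionally on the times and indicators, and bounded convergence gives
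\[
Ee^{\ii u^\top\zeta_N}=Ee^{\ii u^\top b_N-u^\top V_Nu/2}=e^{-u^\top Vu/2}\,Ee^{\ii u^\top b_N}+o(1).
\]
By L\'evy's continuity theorem, \eqref{eq:LH} holds if and only if $b_N\to0$ in probability. The same calculation without $b_N$ gives (b).
\end{remark}

\begin{remark}
If the times and indicators do not depend on the scores, neither does $V$. A limit $\mathcal N(0,V)$ that holds conditionally for almost all scores then holds unconditionally, by bounded convergence. The scores need not be Gaussian.
\end{remark}

\subsection{Indicators determined by the measurements}
If $\delta_j=\mathbf 1\{Y_j\le c\}$, the equalities in \eqref{eq:key} remain true, but $g_j$ depends on $\epsilon_j$ and the sum need not be centred. This case is outside the setting of the proof in LH, although it is the one used in their simulations. Put $z(t)=(c-X(t))/\sigma$, define $M$, $A$ and $V$ by \eqref{eq:limits} with $\delta(t)=\Phi(z(t))$, and let
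\begin{align*}
\Delta&=\sigma M^{-1}\int_0^1\phi(z(t))\psi(t)\,dt,\\
\eta_j&=\left\{(1-\delta_j)Y_j+\kappa\delta_j-w_j\psi(t_j)^\top(A+\Delta)\right\}\psi(t_j).
\end{align*}

\begin{theorem}\label{thm:dl}
Let the $t_j$ be iid uniform on $[0,1]$ and independent of the errors, let $\delta_j=\mathbf 1\{Y_j\le c\}$, and let $X$ and $\psi$ be bounded. Then $A_N\to A$ and $V_N\to V$ in probability, and
\[
\sqrt N(\hat\xi-A-\Delta)\dto\mathcal N\left(0,\ M^{-1}E[\eta_1\eta_1^\top]M^{-1}\right).
\]
\end{theorem}

\begin{proof}
We have
\[
E[\delta_j\mid t_j]=\Phi(z(t_j)),\qquad
E[(1-\delta_j)\epsilon_j\mid t_j]=\sigma\int_{z(t_j)}^\infty x\phi(x)\,dx=\sigma\phi(z(t_j)).
\]
By the first equality and the law of large numbers, $T/N\to M$ in probability, so $T$ is invertible with probability tending to one and $NQ\to M^{-1}$. The same law applied in \eqref{eq:AV} gives $A_N\to A$ and $V_N\to V$. The $\eta_j$ are iid and square integrable, and the two equalities give $E\eta_j=MA+M\Delta-M(A+\Delta)=0$. Whenever $T$ is invertible,
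\[
\sqrt N(\hat\xi-A-\Delta)=NQ\cdot\frac1{\sqrt N}\sum_{j=1}^N\eta_j.
\]
The central limit theorem and Slutsky's lemma finish the proof.
\end{proof}

\section{Examples}
We now show that neither the rate condition nor the restriction on the indicators can simply be dropped. Throughout, $L=1$ and $X=\xi\psi$.

\subsection{Example on the rate condition}
Take $\psi=1$ and $\delta_j=\mathbf 1\{t_j\le1/2\}$, and let $p_N=N^{-1}\sum_j\delta_j$. Then $A_N=a(p_N)$, where
\[
a(p)=\frac{(1-p)\xi+\kappa p}{1-0.498p},\qquad a'(p)=\frac{\kappa-0.502\xi}{(1-0.498p)^2},
\]
and $V_N=\sigma^2(1-p_N)/(1-0.498p_N)^2$. Assume $\xi\ne\kappa/0.502$, which holds almost surely for a Gaussian score.

For the nonrandom times $t_j=(1-N^{-1/4})j/N$, averages of Riemann integrable functions converge to their integrals, and
\[
p_N=\tfrac12+\tfrac12N^{-1/4}+O(N^{-1/2}).
\]
So $A=a(1/2)$ and $V$ exist, but $|b_N|\to\infty$. By Theorem \ref{thm:main}(a), $|\zeta_N|\to\infty$ in probability.

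For iid uniform times, $\sqrt N(p_N-1/2)\dto\mathcal N(0,1/4)$, so $b_N\dto\mathcal N(0,a'(1/2)^2/4)$ by the delta method. By Remark \ref{rem:random}, \eqref{eq:LH} fails again. In both designs the limit in Theorem \ref{thm:main}(b) is valid.

\subsection{Examples on the selection bias}
Consider the setting of Theorem \ref{thm:dl}. If $\psi=1$, then $z=(c-\xi)/\sigma$ is constant and
\[
\Delta=\frac{\sigma\phi(z)}{1-0.498\Phi(z)}>0.
\]
Thus both $\zeta_N$ and $\sqrt N(\hat\xi-A_N)$ tend to $+\infty$ in probability, for every score and every DL.

The simulations of LH use $\psi(t)=\sqrt2\cos(4\pi t)$, $\sigma=1$ and $c\in\{0,-1\}$. Odd functions of this $\psi$ integrate to zero over $[0,1]$, and $\phi(c-x)=\phi(c)e^{cx-x^2/2}$. Therefore
\[
\Delta=\frac{\phi(c)}M\int_0^1\psi(t)\sinh\{c\xi\psi(t)\}\,e^{-\xi^2\psi(t)^2/2}\,dt,
\]
which has the sign of $c\xi$. Hence $\hat\xi-A=O_p(N^{-1/2})$ for $c=0$, whereas $\hat\xi-A$ has a nonzero limit for $c=-1$ and $\xi\ne0$.

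Table 2 of LH is consistent with this. In the dense setting, with at most $100$, $200$, $500$ and $1000$ measurements per subject, the reported mean squared differences between $\hat\xi$ and $A$ are $0.893$, $0.452$, $0.180$ and $0.088$ for $c=0$. For $c=-1$ they are $2.465$, $2.023$, $1.716$ and $1.607$. The first sequence decreases like $1/N$, while the second levels off.

\section{Discussion}
With fixed indicators, the distribution of the score estimator of Liu and Houwing-Duistermaat (2025) is given by the single identity \eqref{eq:key}. It replaces their three moment calculations, supplies the normality that those calculations leave implicit, and does not require the curve to have only $L$ components. It yields their limit, with the same centre and covariance matrix, under a condition that is necessary as well as sufficient. Centring at $A_N$ removes the need for that condition.

When the noisy measurements determine the indicators, the centre is $A+\Delta$ and the covariance matrix is that of Theorem \ref{thm:dl}. In neither setting is the centre in general the true score vector, so confidence regions for the scores would need a bias correction. Like Theorem 2 of LH, our results take the eigenfunctions and the error variance as known. We have not considered the separate statement of LH on estimated eigenvalues and eigenfunctions.

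\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Greene, W. H. (1981). On the asymptotic bias of the ordinary least squares estimator of the Tobit model. \emph{Econometrica} 49, 505--513.
\item Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.
\item Liu, H. and Houwing-Duistermaat, J. (2022). Fast estimators for the mean function for functional data with detection limits. \emph{Stat} 11, e467.
\item Liu, H. and Houwing-Duistermaat, J. (2023). On estimation of covariance function for functional data with detection limits. \emph{Journal of Nonparametric Statistics}.
\item Liu, H. and Houwing-Duistermaat, J. (2025). Functional principal component analysis for functional data with detection limits. arXiv:2510.16992.
\item Murphy, C., Laber, E., Merwin, R., Reich, B. and Koerner, J. (2026). Functional principal component analysis for sparse censored data. \emph{Biometrika}. Also arXiv:2407.05543.
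\item Ramsay, J. O. and Silverman, B. W. (2005). \emph{Functional Data Analysis}, 2nd edition. Springer.
\item Seber, G. A. F. and Lee, A. J. (2003). \emph{Linear Regression Analysis}, 2nd edition. Wiley.
\item White, H. (1980). Using least squares to approximate unknown regression functions. \emph{International Economic Review} 21, 149--170.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{Journal of the American Statistical Association} 100, 577--590.
\end{list}

\end{document}
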